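\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathcal P}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf\em Step #1:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Failure of consensus]{Failure of consensus at every temperature in a consensus-based global optimization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the mean-field equation of consensus-based optimization on $\R^d$ always reaches consensus under the usual condition $2\lambda>d\sigma^2$. The answer is negative in every dimension and for all such $\lambda,\sigma>0$. We construct a single cost function with a unique global minimizer for which, at every temperature, an open set of initial data oscillates forever. For $d\ge2$, every non-Dirac initial law with enough moments oscillates for some cost function. The motion is sustained by the power-law tail of the swarm.
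\end{abstract}

\maketitle

\section{Introduction}

Swarm methods for global optimization replace the gradient of a cost function by information exchanged between agents, and they are usually stopped once the agents agree. In consensus-based optimization, introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM}, each agent drifts towards a weighted mean of the swarm and diffuses in proportion to its distance from that mean. In the limit of infinitely many agents (see \cite{GHV}) one obtains the nonlinear process
\begin{equation}\label{eq:cbo}
dX_t=-\lambda(X_t-m_t)\,dt+\sigma|X_t-m_t|\,dB_t,\qquad
m_t=m_f[\rho_t]:=\frac{\int x\,e^{-\alpha f}d\rho_t}{\int e^{-\alpha f}d\rho_t},
\end{equation}
where $\rho_t=\law(X_t)$, $B$ is a Brownian motion in $\R^d$, and $\alpha>0$ is the inverse temperature. By a solution we mean a process with $\rho_0\in\P_2(\R^d)$ and continuous $m$. We write $E(\rho)$ for the mean of $\rho$ and $\Var(\rho)=\int|x-E(\rho)|^2d\rho$. Consensus means that $\rho_t$ tends to a Dirac mass as $t\to\infty$.

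Throughout, $\sigma>0$ and $2\lambda>d\sigma^2$. If $m_t$ is held fixed, then $\E|X_t-m|^2$ decays at the rate $2\lambda-d\sigma^2$. Hence the only steady states are Dirac masses, and consensus can fail only if the weighted mean never comes to rest.

Carrillo, Choi, Totzeck and Tse \cite[Theorem~4.1]{CCTT} proved consensus under a condition that ties $\lambda,\sigma,\alpha$ to $f$ and $\rho_0$. Gerber, Hoffmann, Kim and Vaes \cite{GHKV} treat general initial data when $f$ is bounded and $\sigma$ is small in terms of $\alpha(\sup f-\inf f)$. Fornasier, Klock and Riedl \cite{FKR} need only $2\lambda>d\sigma^2$. They show that for large $\alpha$ the swarm comes close to the minimizer at some finite time. The later behavior is described as unknown in \cite[Remark~1]{BDP} and \cite[Section~1.1]{FHKM}, and both papers modify the noise in order to reach infinite times.

These results leave room for the additional conditions to be artifacts of the proofs. We therefore ask: \emph{can a swarm whose agents all contract towards one point keep that point in motion forever?} We consider the following class of cost functions.

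\begin{assumption}\label{ass}
The function $f\in\mathcal C^2(\R^d)$ is positive and has a bounded Hessian. For some $x_*\in\R^d$, the difference $f(x)-f(x_*)$ lies between two positive multiples of $\min\{|x-x_*|^2,|x-x_*|^3\}$.
\end{assumption}

With the origin placed at $x_*$, such a function satisfies all the hypotheses on $f$ in Theorems~3.2 and~4.1 of \cite{CCTT}. The first of these provides a unique solution for each $\rho_0\in\P_4(\R^d)$. The inverse continuity condition of \cite{FKR} holds as well.

Our main results are in Section~\ref{sec:main}. For each $d\ge1$ and each $(\lambda,\sigma)$ as above, there is \emph{one} function $f$ in this class such that for \emph{every} $\alpha>0$
\[
\liminf_{t\to\infty}\Var(\rho_t)>0\qquad\text{and}\qquad m_f[\rho_t]\ \text{ has no limit},
\]
for all $\rho_0$ in a nonempty $W_2$-open set depending on $\alpha$. When $d\ge2$, any prescribed non-Dirac law with enough moments, a Gaussian for instance, can be placed in one of these sets. Its variance can then be made to stay arbitrarily small at large times, while its mean travels back and forth over an arbitrarily long distance. We know of no earlier published example of failure of consensus for \eqref{eq:cbo} in this range of parameters.

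The mechanism is as follows. A swarm moving with velocity $\lambda u$ develops a power-law tail of exponent $a=2\lambda/\sigma^2+2-d$ and intensity proportional to $|u|^a$. The moment of order $a$ is neither damped nor amplified. A moment of \emph{complex} order close to $a$ is therefore a weakly damped oscillator forced by $|u|^a$. A log-periodic modulation of the weight $e^{-\alpha f}$ far from the swarm feeds this oscillator back into $m_t$. The shape of the weight near the swarm stabilizes the amplitude.

Power-law tails created by multiplicative noise are classical \cite{Goldie,CPT}, and Lemma~\ref{lem:tail} is a statement of that kind. Periodic behavior of other nonlinear diffusions goes back to Scheutzow \cite{Sch}; see \cite{MP} for a recent example from min-max optimization. The splitting into a slow mean and a fast centered law is used by Lu\c con and Poquet \cite{LP}, and our last step is standard averaging \cite{SVM}.

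Section~\ref{sec:linear} studies the equation with $m$ prescribed. Section~\ref{sec:ode} designs a stable finite-dimensional system, and Section~\ref{sec:osc} shows that the swarm follows it for all times.

\section{Moment Estimates for the Linear Equation}\label{sec:linear}

After a linear change of time we may assume $\sigma^2=2$ and $\lambda=\nu$, where
\[
\nu=2\lambda/\sigma^2,\qquad a=\nu+2-d>2.
\]
For a prescribed continuous path $m$, consider
\begin{equation}\label{eq:X}
dX_t=-\nu(X_t-m_t)\,dt+\sqrt2\,|X_t-m_t|\,dB_t.
\end{equation}
With $E_t=\E X_t$, $u_t=m_t-E_t$ and $Y_t=X_t-E_t$, this becomes
\begin{equation}\label{eq:Y}
\dot E_t=\nu u_t,\qquad dY_t=-\nu Y_t\,dt+\sqrt2\,|Y_t-u_t|\,dB_t.
\end{equation}
We call $u$ the input. The generator of $Y$ is $L_u=|y-u|^2\Delta-\nu y\cdot\nabla$, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

\subsection{Contraction estimate}

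\begin{lemma}\label{lem:contr}
Let $2\le p<a$. There are $\gamma\in(0,1]$ and $C$ such that two solutions $Y,\tilde Y$ of the stochastic equation in \eqref{eq:Y}, with the same Brownian motion and inputs $u,\tilde u$, satisfy
\[
\|Y_t-\tilde Y_t\|_p^2\le e^{-\gamma t}\|Y_0-\tilde Y_0\|_p^2+C\int_0^te^{-\gamma(t-t')}|u_{t'}-\tilde u_{t'}|^2dt'.
\]
For two solutions of \eqref{eq:X} with the same $m$ and $B$, the distance $\|X_t-\tilde X_t\|_2$ is nonincreasing.
\end{lemma}

\begin{proof}
Put $n=\|Y-\tilde Y\|_p$. The noise coefficients differ by at most $\sqrt2(|Y-\tilde Y|+|u-\tilde u|)$, so It\^o's formula and H\"older's inequality give
\[
\frac{d}{dt}n^p\le p\,n^{p-2}\bigl(-\nu n^2+(p+d-2)(n+|u-\tilde u|)^2\bigr).
\]
Since $p+d-2<\nu$, the inequalities of Young and Gronwall yield the first claim. The second is the same computation with $p=2$ and no input term.
\end{proof}

Thus a constant input $u$ has a unique invariant law $\pi_u\in\P_2$, with finite moments of all orders $p<a$. It is the image of $\pi_{e_1}$ under a linear similarity taking $e_1$ to $u$, and $\pi_0=\delta_0$. Testing with linear and quadratic functions gives
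\begin{equation}\label{eq:cov}
\int y\,d\pi_u=0,\qquad\int y\otimes y\,d\pi_u=\frac{|u|^2}{a-2}\,\mathbb I.
\end{equation}

\subsection{Moments of critical order}

Let $\varphi(y)=|y|^sH(y/|y|)$, where $\re s>2$ and $H$ is a spherical harmonic of degree $l$. Then $\Delta\varphi=K|y|^{-2}\varphi$ with $K=s(s+d-2)-l(l+d-2)$. If $Y_0$ has a finite moment of order $\re s$, we obtain
\begin{equation}\label{eq:mom}
\frac{d}{dt}\E\varphi(Y)=\bigl(s(s-a)-l(l+d-2)\bigr)\E\varphi(Y)+K\,\E\Bigl[\bigl(|u|^2-2u\cdot Y\bigr)\frac{\varphi(Y)}{|Y|^2}\Bigr].
\end{equation}
We call the last term the source. It involves only moments of order at most $\re s-1$. For $s=a$, $H=1$ and $\law(Y)=\pi_u$ it equals $c_*|u|^a$, where
\[
c_*=a\nu\int(1-2y_1)|y|^{a-2}\,d\pi_{e_1}.
\]

If $d\ge2$, the moments with $l\ge1$ and $s$ near $a$ are strongly damped. If $d=1$, the odd moments are as slow as the even ones, and we track them with $\varphi_p(y)=y(1+y^2)^{(p-1)/2}$. Write
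\begin{equation}\label{eq:odd}
L_u\varphi_p=p(p-a)\varphi_p+S_p(u,y).
\end{equation}
The terms of order $|y|^p$ cancel in $S_p$. For bounded $u$ and $2<p\le a$ we therefore have
\begin{equation}\label{eq:S}
|S_p|+(1+|y|)|\partial_yS_p|+\frac{|\partial_pS_p|}{\log(2+|y|)}\le C(1+|y|)^{a-1}.
\end{equation}
Moreover, for $d=1$ the process $Y$ has the same law as the solution of the linear equation
\begin{equation}\label{eq:lin}
dY_t=-\nu Y_t\,dt+\sqrt2\,(Y_t-u_t)\,dB_t,
\end{equation}
to which Lemma~\ref{lem:contr} applies with the same proof.

\begin{lemma}\label{lem:tail}
We have $c_*>0$. If $d=1$, then $\int S_a(u,y)\,d\pi_u=-c_*|u|^{a-1}u$.
\end{lemma}

\begin{proof}
Let $Y$ have law $\pi_{e_1}$. Stationarity in \eqref{eq:mom} gives
\begin{equation}\label{eq:cstar}
c_*=\lim_{p\uparrow a}\,p(a-p)\,\E|Y|^p.
\end{equation}
Put $R=|Y-e_1|$ and $R_0=\nu/(a-1)$. A nondecreasing function $h$ of $R$ satisfies
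\[
L_{e_1}h\ge R^2h''-(a-1)(R+R_0)h'.
\]
Taking $h=(R-R_0)_+^p$ with $2<p<a$, and using $\E L_{e_1}h=0$, we find
\[
(a-p)\,\E R^p\ge(a-1)R_0^2\,\E(R-R_0)_+^{p-2}.
\]
By \eqref{eq:cstar}, it follows that $c_*>0$ unless $R\le R_0$ almost surely. In that case $h=R^n$ is allowed for all $n>a$ and gives $(n-a)\E R^n\le\nu\E R^{n-1}$. Then $\|R\|_n\le\nu/(n-a)\to0$, so $Y=e_1$. This contradicts $\E Y=0$.

Now let $d=1$ and $u>0$. Variation of constants in \eqref{eq:lin} shows that $(-\infty,u]$ is invariant, so it carries $\pi_u$. On this set $\varphi_p=-|y|^p+O(1+|y|^{a-2})$. Integrate \eqref{eq:odd} against $\pi_u$, let $p\uparrow a$ and use \eqref{eq:cstar}. The case $u<0$ follows by reflection, and $u=0$ is trivial.
\end{proof}

\section{Stability of the Averaged System}\label{sec:ode}

This section is finite-dimensional. The fields defined here will appear in Steps~4 and~5 of the proof of Theorem~\ref{thm:osc}. Set
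\[
\mu=2a+\frac{\nu^2}{a^2},\qquad\beta=\frac{\nu}{a(a-2)}.
\]
Let $\kappa>0$, and let $g\colon\R\to(0,\infty)$ be smooth and constant outside a compact set. For an amplitude $A$ near $1$, a center $b$ near $0$ and a phase $\theta$, put
\[
Z=b+A\sin\theta,\qquad F=A\cos\theta,\qquad D(x)=\bigl(A^2-(x-b)^2\bigr)_+,
\]
and define
\begin{align*}
G_1&=-\mu A+\kappa g(Z)|F|^a\sin\theta,\\
G_2&=\mu A\sin\theta-\kappa g(Z)|F|^a-\beta F^2(\log g)'(Z).
\end{align*}
For $d=1$ we need a third variable $h$. Let $\Gamma(A,b,z)=\int_0^zgD^{(a-1)/2}dx$, which is $\mathcal C^1$ because $a>2$. With $\Gamma$ and its partial derivatives evaluated at $z=Z$, put $\omega=h-\frac\kappa\nu\Gamma$ and
\[
G_3=-2a\omega-\kappa(a-1)|F|^{a-1}\Bigl(g(Z)\omega-\frac\beta\nu F^2g'(Z)\Bigr)+\frac\kappa\nu\Bigl(\Gamma_AG_1+\Gamma_b(G_2+\nu\omega)\Bigr).
\]
The substitution $x=b+Ay$ in $\Gamma,\Gamma_A,\Gamma_b$ shows that these fields are smooth in $(A,b,h)$, with derivatives continuous in $\theta$. We write $\la\cdot\ra$ for the average over $\theta$. A zero of a vector field is called stable if all eigenvalues of the Jacobian have negative real part.

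\begin{lemma}\label{lem:ode}
\emph{(i)} There are $g,\kappa$ such that $(1,0)$ is a stable zero of $\la(G_1,G_2)\ra$.

\emph{(ii)} There are $g,\kappa,h_*$ such that $(1,0,h_*)$ is a stable zero of $\la(G_1,G_2+\nu\omega,G_3)\ra$.
\end{lemma}

\begin{proof}
We use repeatedly the change of variables
\begin{equation}\label{eq:avg}
\la\varphi(Z)|F|^p\ra=\frac1\pi\int\varphi\,D^{(p-1)/2}\,dx,\qquad p>1.
\end{equation}

\step1 Choose a smooth $g_0\ge0$ supported in $\{\frac12<|x|<1\}$ with
\[
\int g_0\,x(1-x^2)^{(a-3)/2}dx=0<\int g_0\,x(1-x^2)^{(a-1)/2}dx.
\]
One bump on the right and one farther out on the left will do. Let $\phi\ge0$ be a nonzero smooth function supported in $(0,\frac12)$, and set
\[
g(x)=g_0(x)+\ve\exp\bigl(-(N+\tau)\phi(x)-(N-\tau)\phi(-x)\bigr),\qquad|\tau|\le N.
\]
We take $\ve$ small and then $N$ large depending on $\ve$. The constants in $O(\cdot)$ do not depend on $\ve,N,\tau$. Note that $g=g_0+\ve+g_1$, where $g_1$ is supported in $(-\frac12,\frac12)$ and $|g_1|\le\ve$, and that
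\begin{equation}\label{eq:logg}
\log g=\log(g_0+\ve)-(N+\tau)\phi(x)-(N-\tau)\phi(-x).
\end{equation}

For bounded $\kappa$, every average that occurs below and does not contain $(\log g)'$ is $O(1)$ in $\mathcal C^1$ near $(A,b)=(1,0)$. Indeed, $\Gamma,\Gamma_A,\Gamma_b$ obey such bounds for each fixed $\theta$. A factor $g_1(Z)$ or $g_1'(Z)$ is handled by \eqref{eq:avg}, after an integration by parts in the second case, since $D$ is smooth and positive on the support of $g_1$. The first term of \eqref{eq:logg} contributes at most $C(\ve)$, which is $O(\ve N)$.

\step2 We have
\[
\la G_1\ra=-\mu A+\kappa I(A,b),\qquad I=\frac1{\pi A}\int g\,(x-b)D^{(a-1)/2}dx.
\]
By the choice of $g_0$, at $(1,0)$ we have $I=I_0+O(\ve)$ and $\partial_AI=-I_0+O(\ve)$ with $I_0>0$. Set $\kappa=\mu/I(1,0)$. Then $\la G_1\ra=0$ and $\partial_A\la G_1\ra\le-\mu$ at this point.

Next, \eqref{eq:avg} and \eqref{eq:logg} give, in $\mathcal C^1$,
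\begin{equation}\label{eq:G2}
\la G_2\ra=\beta(N+\tau)J(A,b)-\beta(N-\tau)J(A,-b)+O(\ve N),
\end{equation}
where $J=\frac1\pi\int\phi'D^{1/2}dx=\frac1\pi\int\phi\,(x-b)D^{-1/2}dx$. At $(1,0)$ we have $J>0$ and $\partial_bJ=-\frac1\pi\int\phi\,(1-x^2)^{-3/2}dx<0$. There $\la G_2\ra=2\beta J\tau+O(\ve N)$, which vanishes for some $\tau=O(\ve N)$ by the intermediate value theorem. For this $\tau$,
\[
\partial_A\la G_2\ra=O(\ve N),\qquad\partial_b\la G_2\ra\le-cN
\]
with a fixed $c>0$. The Jacobian has negative trace and positive determinant, which proves (i).

\step3 Write $\la G_3\ra=-R(A,b)h+Q(A,b)$, where
\[
R=2a+\kappa(a-1)\la g(Z)|F|^{a-1}\ra-\kappa\la\Gamma_b\ra.
\]
For $0<x<1$, the proportion of phases with $\sin\theta>x$ is $\pi^{-1}\arccos x$. Fubini's theorem gives
\[
R(1,0)=2a+\frac{\kappa(a-1)}\pi\int_{-1}^1g\,(1-x^2)^{(a-3)/2}\Bigl(\sqrt{1-x^2}-|x|\arccos|x|\Bigr)dx\ge2a,
\]
because $t\cos t\le\sin t$ on $[0,\pi/2]$.

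The last two terms of \eqref{eq:logg} enter $Q$ only through $\la\Gamma_bF^2(\log g)'(Z)\ra$. On their support $|z|\le\frac12$, and there $\Gamma_b(A,b,z)$ and its derivatives in $(A,b)$ are $O(\ve)$. Hence $Q=O(\ve N)$ in $\mathcal C^1$, and $h_*:=Q(1,0)/R(1,0)=O(\ve N)$.

The term $\nu\la\omega\ra$ thus adds $O(\ve N)$ to \eqref{eq:G2}. We can again choose $\tau=O(\ve N)$ so that the second component vanishes at $(1,0,h_*)$. The Jacobian there has the form
\[
\begin{pmatrix}-c_1&O(1)&0\\O(\ve N)&-c_2&\nu\\O(\ve N)&O(\ve N)&-c_3\end{pmatrix},\qquad c_1\ge\mu,\quad c_2\ge cN,\quad c_3\ge2a.
\]
In the basis $(e_1,\ve^{1/4}e_2,\ve^{1/2}Ne_3)$ its rows are strictly diagonally dominant for small $\ve$. Gershgorin's theorem proves (ii).
\end{proof}

From now on $g$ and $\kappa$ are fixed, by (i) if $d\ge2$ and by (ii) if $d=1$.

\section{Self-sustained Oscillations}\label{sec:osc}

\subsection{The weight and the initial datum}

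Let $\Phi$ be the diffeomorphism of $\R$ with $\Phi'=g(\Phi)^{-1/a}$ and $\Phi(0)=1$. For $(\xi,\eta)\in\R\times\R^{d-1}$ put
\[
w_0(\xi,\eta)=\Phi'(\xi)\psi(\eta),\qquad\psi(\eta)=\tfrac12\bigl(1+e^{-|\eta|^2}\bigr),
\]
with $\psi=1$ if $d=1$. The function $w_0$ and its derivatives are bounded, and $\inf w_0>0$.

Let $\delta>0$ be small, and set
\[
k=\kappa/c_*,\qquad r=a-2\delta^2,\qquad s=r+i\nu\delta/a.
\]
Then $s(s-a)=i\nu\delta-\mu\delta^2+O(\delta^3)$. With $\hat x=x/|x|$, define
\[
v(x)=dk\delta^2|x|^{r-1}\Bigl(1-\hat x_1\sin\Bigl(\frac{\nu\delta}a\log|x|\Bigr)\Bigr)\ge0,
\]
so that
\begin{equation}\label{eq:xv}
x\,v(x)=dk\delta^2\bigl(|x|^r\hat x+\re(i|x|^s)\,\hat x_1\hat x\bigr).
\end{equation}
Let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$ and $|\nabla\chi|\le C/|x|$. We require $\chi=0$ for $|x|\le\delta^{-2}$ and $\chi=1$ for $2\delta^{-2}\le|x|\le\exp(\delta^{-3})$. Our weight is
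\[
w(x)=w_0(\delta x)+\chi(x)v(x).
\]
It is smooth, Lipschitz, and bounded above and away from zero.

Fix $q$ with $\max\{2,a-\frac14\}<q<a$. We choose $X_0$ and a number $\ell\ge1$ as follows.
\begin{itemize}
\item If $d\ge2$, fix \emph{any} random vector $\Xi$ with $\E\Xi=0$ and $\E|\Xi|^a=1$. Put $\ell=(k\delta^2)^{-1/a}$ and $X_0=\ell\,\Xi$.
\item If $d=1$, put $\ell=1$, $L=\delta^{-3/(a-q)}$ and $\omega_0=h_*-\frac\kappa\nu\Gamma(1,0,1)$. Let $X_0=\pm L$ with probabilities $(1\pm\delta\omega_0)/(2k\delta^2L^r)$. The remaining mass is placed at the point, of size $o(1)$, that makes $\E X_0=0$.
\end{itemize}
In both cases $\E X_0=0$ and $\|X_0\|_q\le\ell$ for small $\delta$. As $\delta\to0$,
\begin{equation}\label{eq:init}
\delta\ell\to0,\qquad k\delta^2\E|X_0|^s\to1,\qquad k\delta^2\E|X_0|^{a-\delta^2}\to1.
\end{equation}
For $d=1$ we also have $k\delta\,\E\varphi_r(X_0)\to\omega_0$.

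\subsection{Approximate solutions}

We call a continuous path $m$ \emph{admissible} on $[0,T]$ if the solution of \eqref{eq:X} with this $X_0$ satisfies
\begin{equation}\label{eq:adm}
\bigl|\E[(X_t-m_t)w(X_t)]\bigr|\le\delta^2\qquad\text{for }0\le t\le T.
\end{equation}
The left side vanishes for an exact solution with weight $w$. The tolerance will let us perturb both the weight and the initial law. In this section, $C$, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and are uniform in $t$, $T$ and $m$.

\begin{theorem}\label{thm:osc}
Let $\delta$ be small, $t_0=\delta^{-1/2}$, and let $m$ be admissible on $[0,T]$. Write $\delta E_t=(\xi_t,\eta_t)$. There is a $\mathcal C^1$ function $\theta$ such that on $[0,T]$
\[
\Phi(\xi_t)=\sin\theta_t+o(1),\qquad|\eta_t|+\delta|u_t|+\delta\|Y_t\|_2=o(1),
\]
and for $3t_0\le t\le T$
\[
\dot\theta_t=\nu\delta+O(\delta^2),\qquad\E|Y_t|^2=\frac d{a-2}\,g(\sin\theta_t)^{2/a}\cos^2\theta_t+o(1).
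\]
\end{theorem}

\begin{proof}
Define
\[
\zeta=ik\delta^2\,\E|Y|^s=Ae^{i\theta},\quad F=\re\zeta,\quad Z=\Phi(\xi)\psi(\eta),\quad b=Z-\im\zeta,\quad\bar u=\frac{Fe_1}{w_0(\xi,\eta)}.
\]
Then $F=A\cos\theta$ and $Z=b+A\sin\theta$, as in Section~\ref{sec:ode}. If $d\ge2$, put $\omega=0$, $P=(A,b,\eta)$ and $P_*=(1,0,0)$. If $d=1$, put
\[
\omega=k\delta\,\E\varphi_r(Y),\qquad h=\omega+\tfrac\kappa\nu\Gamma(A,b,Z),\qquad P=(A,b,h),\qquad P_*=(1,0,h_*).
\]
Take $\gamma$ from Lemma~\ref{lem:contr} with $p=q$, and set
\[
\epsilon_t=e^{-\gamma t/4},\qquad\ell_1=\ell\sqrt{\delta\ell},\qquad U=2^{a+1}d/\inf w_0.
\]
We assume that on some interval $[0,T']\subset[0,T]$
\begin{equation}\label{eq:H}
|u_t|\le U+\ell_1\epsilon_t,\qquad|P_t-P_*|\le r_*,
\end{equation}
where $r_*$ is a small constant fixed in Step~6. We shall prove that both inequalities are then strict, and that $P=P_*+o(1)$.

Both inequalities are strict at $t=0$. For $P$ this follows from the choice of $X_0$. For $u$ it follows from \eqref{eq:crude} below, which at $t=0$ uses only the properties of $X_0$. By continuity, \eqref{eq:H} then holds on all of $[0,T]$. Note that \eqref{eq:H} implies $|\zeta|\le2$, $|\omega|\le C$ and $|E_t|\le C/\delta$.

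\step1 \emph{Moments and the initial layer.} Lemma~\ref{lem:contr} with $\tilde Y=0$ and $\tilde u=0$ gives
\begin{equation}\label{eq:q}
\|Y_t\|_q\le C(1+\ell\epsilon_t).
\end{equation}
For $t\ge t_0$, the quantity $\epsilon_t$ is smaller than every power of $\delta$. Since $a-1<q$, the sources in \eqref{eq:mom} for the exponents $s$, $r$, $a-\delta^2$ and for $l\le2$ are bounded by
\[
C(1+\ell_1\epsilon_t)(1+\ell\epsilon_t)^{a-1}\le C+o(\delta^{-2})\epsilon_t.
\]
Consequently $M=k\delta^2\E|Y|^{a-\delta^2}$ and $\zeta$ satisfy
\[
\dot M\le-\delta^2M+C\delta^2+o(1)\epsilon_t,\qquad|\dot\zeta|\le C\delta+o(1)\epsilon_t.
\]
In particular $M\le C$. If $d=1$, then $|\dot\omega|\le C\delta$ by \eqref{eq:odd} and \eqref{eq:S}. For $t\le3t_0$ we also have $\delta|E_t|\le C\delta(t_0+\ell_1)=o(1)$. Together with \eqref{eq:init}, these bounds give
\begin{equation}\label{eq:layer}
M\le1+o(1),\qquad\zeta=i+o(1),\qquad P=P_*+o(1)\qquad\text{for }t\le3t_0.
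\end{equation}

If $d\ge2$, the components of $\hat x$ and of $\hat x_1\hat x-e_1/d$ are harmonics of degrees $1$ and $2$. By \eqref{eq:mom}, the corresponding moments of orders $r$ and $s$ are damped at rate at least $1$. They start at $O(\delta^{-2})$, so they are $O(1)$ for $t\ge t_0$. If $d=1$, then $|y|^r\hat y=\varphi_r(y)+O(1+|y|^{a-2})$. In both cases \eqref{eq:xv} yields
\begin{equation}\label{eq:force}
\E[Yv(Y)]=(F+\delta\omega)e_1+O(\delta^2)\qquad\text{for }t\ge t_0.
\end{equation}

\step2 \emph{The input.} Admissibility reads $u\,\E w(X)=\E[Yw(X)]+O(\delta^2)$. Since $\E Y=0$,
\[
|\E[Yw_0(\delta X)]|\le C\delta\|Y\|_2^2\le o(1)+o(\ell_1)\epsilon_t.
\]
Where $\chi(X)\ne0$ we have $1\le|X|\le2|Y|$ and $|Y|\ge1$. Hence $\E[|Y|(\chi v)(X)]\le2^ad\,M$, and
\begin{equation}\label{eq:crude}
|u_t|\le\frac{2^ad\,M+o(1)}{\inf w_0}+o(\ell_1)\epsilon_t.
\end{equation}
By \eqref{eq:layer}, the first inequality in \eqref{eq:H} is strict for $t\le3t_0$.

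Now let $t\ge t_0$, so that $|u|+\|Y\|_q\le C$. Taylor expansion gives $\E w(X)=w_0(\xi,\eta)+O(\delta^2)$. With a remainder of order $\delta^{p-1}\E|Y|^p$, where $p=\min\{q,3\}>2$, it also gives
\[
\E[Yw_0(\delta X)]=\delta\,\E[Y\otimes Y]\,\nabla w_0(\xi,\eta)+o(\delta).
\]
Next, $|\nabla(\chi v)|\le C\delta^2|x|^{r-2}$ and $|X-Y|\le C/\delta$. Replacing $(\chi v)(X)$ by $(\chi v)(Y)$ in $\E[Y(\chi v)(X)]$ therefore costs at most
\[
C\delta\,\E\bigl[|Y|^{a-1};\,|Y|\ge\tfrac12\delta^{-2}\bigr]=o(\delta).
\]
Removing $\chi$ costs at most $C\delta^{2-2(a-q)}\E|Y|^q=O(\delta^{3/2})$ on $\{|Y|\le2\delta^{-2}\}$, and at most $CMe^{-1/\delta}$ on $\{|Y|\ge\exp(\delta^{-3})\}$. With \eqref{eq:force} we arrive at
\begin{equation}\label{eq:u}
w_0(\xi,\eta)\,u=(F+\delta\omega)e_1+\delta\,\E[Y\otimes Y]\,\nabla w_0(\xi,\eta)+o(\delta).
\end{equation}
Thus $u=\bar u+O(\delta)$ and $|u|<U$ for $t\ge t_0$. It remains to control $P$.

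\step3 \emph{The centered law is nearly stationary.} For $t\ge t_0$ we have $|\dot{\bar u}|\le C\delta$. Hence $|u_{t'}-\bar u_t|\le C\delta(1+t-t')$ for $t_0\le t'\le t$. Apply Lemma~\ref{lem:contr} on $[t_0,t]$ to $Y$ and a stationary solution with the constant input $\bar u_t$. For $t\ge2t_0$ this gives
\[
W_q(\law(Y_t),\pi_{\bar u_t})=O(\delta).
\]
The integrand of the source in \eqref{eq:mom} is jointly continuous in $(s,u,y)$ and grows at most like $|y|^{a-1}$, with $a-1<q$. Using \eqref{eq:cov} and $kc_*=\kappa$, we obtain for $t\ge2t_0$
\begin{equation}\label{eq:adiab}
\E[Y\otimes Y]=\frac{|\bar u|^2}{a-2}\mathbb I+o(1),\qquad\dot\zeta=(i\nu\delta-\mu\delta^2)\zeta+i\kappa\delta^2|\bar u|^a+o(\delta^2).
\end{equation}

\step4 \emph{Equations for the slow variables.} Insert \eqref{eq:adiab} in \eqref{eq:u}, and use $(\dot\xi,\dot\eta)=\nu\delta u$ and $\dot Z=w_0\dot\xi+\Phi\nabla\psi\cdot\dot\eta$. The terms $\nu\delta F$ in $\dot Z$ and in $\im\dot\zeta$ cancel in $\dot b$. We find $\dot\theta=\nu\delta+O(\delta^2)$ and, up to $o(1)$,
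\begin{equation}\label{eq:slow}
\begin{aligned}
\delta^{-2}\dot A&=-\mu A+\kappa|\bar u|^a\sin\theta,\\
\delta^{-2}\dot b&=\mu A\sin\theta-\kappa|\bar u|^a+\nu\omega+\frac{\nu|\bar u|^2}{a-2}\Bigl(\Phi''\psi+\Phi\frac{|\nabla\psi|^2}\psi\Bigr),\\
\delta^{-2}\dot\eta&=\frac{\nu|\bar u|^2}{a-2}\nabla\log\psi(\eta).
\end{aligned}
\end{equation}
Since $\xi=\Phi^{-1}(Z/\psi(\eta))$, the right sides are functions of $(P,\theta)$. When $\eta=0$ or $d=1$, the equation for $\Phi$ gives
\[
|\bar u|^a=g(Z)|F|^a,\qquad\frac{\nu|\bar u|^2}{a-2}\Phi''=-\beta F^2(\log g)'(Z).
\]
The first two right sides are then $G_1$ and $G_2+\nu\omega$.

For $d\ge2$ we have $\nabla\log\psi=-\eta+O(|\eta|^3)$. The averaged field of \eqref{eq:slow} thus vanishes at $P_*$ and has a block triangular Jacobian there. By Lemma~\ref{lem:ode}(i), this zero is stable.

\step5 \emph{The odd moment when $d=1$.} Here we need the source one order further. Put $F_1=\omega-\frac\beta\nu F^2(\log g)'(Z)$. For $t\ge2t_0$, \eqref{eq:u} and \eqref{eq:adiab} give
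\begin{equation}\label{eq:u1}
u=\frac{F+\delta F_1}{\Phi'}+o(\delta),\qquad\dot{\bar u}=-\nu\delta\,\frac{\im\zeta+\bar u^2\Phi''}{\Phi'}+O(\delta^2).
\end{equation}
The time derivatives of $F_1/\Phi'$ and of the last fraction are $O(\delta)$. Therefore
\[
u_{t'}=u_t+\dot{\bar u}_t\,(t'-t)+o(\delta)(1+t-t')^2\qquad\text{for }2t_0\le t'\le t.
\]
Let $Y^0$ and $Y^1$ be the values at time $0$ of the solutions of \eqref{eq:lin} started at time $-\infty$, with the inputs $1$ and $t'$ respectively. They exist in $L^q$ by Lemma~\ref{lem:contr}, and $uY^0$ has law $\pi_u$. By linearity of \eqref{eq:lin} and Lemma~\ref{lem:contr} on $[2t_0,t]$,
\[
W_q\bigl(\law(Y_t),\law(u_tY^0+\dot{\bar u}_tY^1)\bigr)=o(\delta)\qquad\text{for }t\ge3t_0.
\]
The function $\Sigma(u)=\E[\partial_yS_a(u,uY^0)Y^1]$ is continuous by dominated convergence. A first-order expansion, justified by \eqref{eq:S}, and Lemma~\ref{lem:tail} now yield
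\[
\E S_r(u,Y)=-c_*|u|^{a-1}u+\dot{\bar u}\,\Sigma(\bar u)+o(\delta).
\]
Put $\Pi=-k\delta\int_0^{\bar u}\Sigma$, so that $\Pi=O(\delta)$ and $\dot\Pi=O(\delta^2)$. From \eqref{eq:odd} and \eqref{eq:u1},
\[
\dot\omega+\dot\Pi=-2a\delta^2\omega-\kappa\delta\,g(Z)|F|^{a-1}(F+a\delta F_1)+o(\delta^2).
\]
On the other hand $\dot Z=\nu\delta(F+\delta F_1)+o(\delta^2)$, so
\[
\frac\kappa\nu\frac{d}{dt}\Gamma(A,b,Z)=\kappa\delta\,g(Z)|F|^{a-1}(F+\delta F_1)+\frac\kappa\nu\bigl(\Gamma_A\dot A+\Gamma_b\dot b\bigr)+o(\delta^2).
\]
Adding the two identities gives $\dot h+\dot\Pi=\delta^2(G_3+o(1))$. By Lemma~\ref{lem:ode}(ii), the averaged field has a stable zero at $P_*$ in this case too.

\step6 \emph{Averaging.} In every dimension we have shown that, for $t\ge3t_0$,
\[
\frac{d}{dt}(P+\mathbf\Pi)=\delta^2\bigl(G(P,\theta)+o(1)\bigr),\qquad\dot P=O(\delta^2),\qquad\dot\theta=\nu\delta+O(\delta^2).
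\]
Here $\mathbf\Pi=0$ if $d\ge2$ and $\mathbf\Pi=(0,0,\Pi)$ if $d=1$. The field $G$ does not depend on $\delta$, and $P_*$ is a stable zero of $\la G\ra$. Choose a positive definite quadratic form $\mathcal V$ in $P-P_*$, and $r_*$ so small that $\nabla\mathcal V\cdot\la G\ra\le-c\mathcal V$ for $|P-P_*|\le2r_*$, with $c>0$. The corrected variable
\[
\tilde P=P+\mathbf\Pi-\frac\delta\nu\int_0^\theta\bigl(G(P,\theta')-\la G\ra(P)\bigr)d\theta'=P+O(\delta)
\]
solves $\frac{d}{dt}\tilde P=\delta^2(\la G\ra(\tilde P)+o(1))$. Hence
\[
\frac{d}{dt}\mathcal V(\tilde P)\le\delta^2\bigl(-c\mathcal V(\tilde P)+o(1)\bigr).
\]
By \eqref{eq:layer}, $\mathcal V(\tilde P)=o(1)$ at $t=3t_0$, and so it remains $o(1)$ on $[3t_0,T']$. This closes the continuity argument. The assertions follow from $P=P_*+o(1)$, \eqref{eq:H}, \eqref{eq:q} and \eqref{eq:adiab}.
\end{proof}

\section{Large Time Behavior and Failure of Consensus}\label{sec:main}

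We now return to the nonlinear equation and state the main results.

\begin{theorem}\label{thm:all}
Let $d\ge1$, $\sigma>0$ and $2\lambda>d\sigma^2$. There is a function $f$ satisfying Assumption~\ref{ass} with the following property. For every $\alpha>0$ there is a nonempty open set $\mathcal U_\alpha\subset(\P_2(\R^d),W_2)$ such that every solution of \eqref{eq:cbo} with $\rho_0\in\mathcal U_\alpha$ satisfies
\[
\liminf_{t\to\infty}\Var(\rho_t)>0,
\]
and none of $E(\rho_t)$, $m_f[\rho_t]$ and $\rho_t$ (in the narrow topology) has a limit. For each $\alpha$, the same holds for all continuous cost functions that are uniformly close enough to $f$.
\end{theorem}

\begin{theorem}\label{thm:any}
Let in addition $d\ge2$ and $\alpha_0,\ve>0$. Let $\bar\rho$ be a law that is not a Dirac mass and has a finite moment of order $2\lambda/\sigma^2+2-d$. Then $f$ in Theorem~\ref{thm:all} can be chosen so that $\bar\rho\in\mathcal U_{\alpha_0}$ and every $\mathcal U_\alpha$ contains a translated and dilated copy of $\bar\rho$. Moreover, for $\alpha=\alpha_0$ and $\rho_0\in\mathcal U_{\alpha_0}$,
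\[
\limsup_{t\to\infty}\Var(\rho_t)\le\ve,\qquad\limsup_{t\to\infty}E(\rho_t)\cdot e_1-\liminf_{t\to\infty}E(\rho_t)\cdot e_1\ge\frac1\ve.
\]
\end{theorem}

Both proofs rest on the next lemma. Fix a small $\delta$, and put $V=c_0-\log w$ with $c_0$ so large that $V\ge1$. The function $V$ is smooth and bounded.

\begin{lemma}\label{lem:robust}
The following holds for all sufficiently small $\vartheta>0$. Let $\tilde V\ge-1$ be continuous, with $|\tilde V-V|\le\vartheta$ on $\{|x|\le1/\vartheta\}$. Let $\rho$ solve \eqref{eq:cbo} with $\alpha f=\tilde V$ and $W_2(\rho_0,\law(X_0))\le\vartheta$. Then $m_t=m_f[\rho_t]$ is admissible on every $[0,T]$, and the associated solution $X$ of \eqref{eq:X} satisfies $W_2(\rho_t,\law(X_t))\le\vartheta$ for all $t$.
\end{lemma}

\begin{proof}
Constants may now depend on $\delta$, but not on $\vartheta$. Realize $\rho_t$ as the law of a solution $\tilde X$ of \eqref{eq:X}, with the same $m$ and $B$ as $X$ and with optimally coupled initial data. Lemma~\ref{lem:contr} gives $\|X_t-\tilde X_t\|_2\le\vartheta$.

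The weight $\tilde w=e^{c_0-\tilde V}$ is bounded by $e^{c_0+1}$, and $|\tilde w-w|\le C\vartheta$ on $\{|x|\le1/\vartheta\}$. Also $\E[(\tilde X_t-m_t)\tilde w(\tilde X_t)]=0$. Suppose that $|m_t|+\|X_t\|_2\le C$ at some time $t$. Then $\mathbb P(|\tilde X_t|>1/\vartheta)\le C\vartheta^2$. Since $w$ is bounded and Lipschitz, the Cauchy--Schwarz inequality gives
\[
\bigl|\E[(X_t-m_t)w(X_t)]\bigr|\le C\vartheta+\E\bigl[|\tilde X_t-m_t|\,|w-\tilde w|(\tilde X_t)\bigr]\le C\vartheta<\delta^2.
\]
The required bound holds at $t=0$, because $\E\tilde w(\tilde X_0)\ge\frac12\inf w$ for small $\vartheta$. By Theorem~\ref{thm:osc} it also holds on every interval on which $m$ is admissible, with a constant independent of the interval. The left side of \eqref{eq:adm} is continuous in $t$, so it never reaches $\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\step1 Consider a solution as in Lemma~\ref{lem:robust}. By Theorem~\ref{thm:osc}, $\theta_t\to\infty$. The first components of $\delta E(\rho_t)$ and $\delta m_t$ therefore return forever to small neighborhoods of both $\Phi^{-1}(1)$ and $\Phi^{-1}(-1)$. They have no limits. Since the second moments are bounded, $\rho_t$ has no narrow limit either.

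At the times when $\theta_t\in\pi\mathbb Z$, the variance is bounded below by a positive constant, provided $\delta$ and $\vartheta$ are small. These times have bounded gaps, and
\[
\frac{d}{dt}\Var(\rho_t)=-2(a-2)\Var(\rho_t)+2d\,|m_t-E(\rho_t)|^2\ge-2(a-2)\Var(\rho_t).
\]
Hence $\liminf\Var(\rho_t)>0$.

\step2 We place rescaled copies of $V$ in one landscape. Fix $\alpha_0>0$, and $\Lambda>1$ with $(\Lambda-1)\sup V\le\vartheta/2$. For $j\in\mathbb Z$ put $\alpha_j=\alpha_0\Lambda^j$. Let $r_j=\Lambda^{-j/3}$ for $j\ge0$ and $r_j=\Lambda^{-j/2}$ for $j<0$. Choose $c\in(0,\frac14)$ so small that the balls $B(r_je_1,2cr_j)$ are disjoint. Let $\phi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. With $f_0(x)=|x|^3(1+|x|^2)^{-1/2}$, define
\[
f(x)=1+f_0(x)+\sum_{j\in\mathbb Z}\phi\Bigl(\frac{x-r_je_1}{cr_j}\Bigr)\Bigl[\frac1{\alpha_j}V\Bigl(\frac{x-r_je_1}{c\vartheta r_j}\Bigr)-f_0(x)\Bigr].
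\]
On the $j$th ball, $f_0$ is comparable to $1/\alpha_j$, uniformly in $j$. As $1\le V\le\sup V$, the function $f-1$ is comparable to $f_0$ on $\R^d$. Likewise $|\nabla^nf|\le Cf_0/|x|^n$ for $n=1,2$ and $x\ne0$. Thus $f$ is $\mathcal C^2$ also at the origin, and Assumption~\ref{ass} holds with $x_*=0$.

\step3 Equation \eqref{eq:cbo} is invariant under translations and dilations of space, applied to $f$ and $\rho$ together. It is also unchanged when a constant is added to $f$. Given $\alpha$, choose $j$ with $\alpha_j\le\alpha<\alpha_{j+1}$, and set
\[
\tilde V(x)=\alpha\bigl(f(r_je_1+c\vartheta r_jx)-1\bigr)\ge0.
\]
On $\{|x|\le1/\vartheta\}$ we have $\tilde V=(\alpha/\alpha_j)V$, so $|\tilde V-V|\le\vartheta/2$ there. Lemma~\ref{lem:robust} and Step~1 apply. We take for $\mathcal U_\alpha$ the open ball of radius $c\vartheta^2r_j$ around the law of $r_je_1+c\vartheta r_jX_0$. The lemma still applies if $f$ is changed by at most $\vartheta/(2\alpha)$ in the uniform norm.
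\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Write $\bar\rho=\law(x_0+\varsigma\,\Xi)$ with $\varsigma>0$, $\E\Xi=0$ and $\E|\Xi|^a=1$, and use this $\Xi$ in Section~\ref{sec:osc}. Every ball $\mathcal U_\alpha$ constructed above is then centered at a translated and dilated copy of $\bar\rho$. Compose $f$ with a translation and a dilation so that the center of $\mathcal U_{\alpha_0}$ becomes $\bar\rho$ itself.

For $\alpha=\alpha_0$, lengths in Theorem~\ref{thm:osc} are now multiplied by $\varsigma/\ell$. At large times the variance is thus at most $C\varsigma^2/\ell^2$, and the mean oscillates over a distance at least $C^{-1}\varsigma/(\delta\ell)$, with $C$ independent of $\delta$. As $\delta\to0$ we have $\ell\to\infty$ and $\delta\ell\to0$. It suffices to take $\delta$ small.
\end{proof}

\begin{remark}
Take $f_0=|x|^2$ and $r_j=\Lambda^{-j/2}$ for all $j$, and keep only the terms with $j\le J$ in the sum. The same proof then gives a $\mathcal C^\infty$ cost function with a unique, nondegenerate global minimizer for which consensus fails, on open sets of data, at every $\alpha\le\alpha_J$. Here $J$ is arbitrary.
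\end{remark}

\begin{remark}
The sets $\mathcal U_\alpha$ depend on $\alpha$, and for large $\alpha$ the oscillation takes place within distance $O(\alpha^{-1/3})$ of $x_*$. The results are therefore consistent with \cite{FKR}, and they do not decide whether consensus holds for a fixed pair $(f,\rho_0)$ once $\alpha$ is large. We have not shown that the motion is exactly periodic, and we make no claim about the particle system. The weight $w$ involves a very wide range of scales. The examples show that a general consensus theorem needs a further hypothesis on the landscape; they are not meant as a model of typical benchmarks.
\end{remark}

\end{document}
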